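# The Price of Interpretability in Linear Dimensionality Reduction: a Sharp Threshold for Feature Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing disjoint groups of features by their averages gives a reduced dataset that is easy to read. Principal components are harder to read, but no linear reduction of the same size loses less information. This paper determines how many averages are needed to do as well as $k$ principal components on every dataset. The answer is
$$\Big(\frac14+o(1)\Big)\frac{k^2}{\ln k}.$$
Above this threshold, a randomized polynomial-time algorithm finds disjoint weighted averages whose reconstruction error is at most that of Principal Component Analysis (PCA), for every covariance matrix and any number $D$ of features. Plain averages suffice when $D\le \exp(k^{o(1)})$. Below the threshold, the worst-case relative loss with $m\ge 2k$ groups is $\Theta(k/m)$, as for feature selection. The same groups keep the worst-case regression bias within a factor $(1+o(1))k/(2\ln m)$ of that of PCA, and this factor is also sharp. Feature selection cannot give either guarantee with a number of features that depends only on $k$.

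## 1 Introduction

A linear model with many correlated features is usually fitted after a reduction step. PCA is optimal for this purpose in several senses, but each component mixes all the features with different coefficients. Feature selection keeps the meaning of the variables, but it discards most of the measurements.

Bonetti, Metelli and Restelli (2023) study a third option, in which the features are partitioned and each group is replaced by its mean. Their algorithm, LinCFA, merges features according to a pairwise bias–variance comparison, and it competes well with PCA in their experiments. Their analysis leaves a general question open: *can a few averages always do as well as PCA, and how many are needed?*

To our knowledge, the best general guarantee comes from using single features as groups. About $k/\eta$ of them reach $1+\eta$ times the reconstruction error of $k$ principal components (Guruswami and Sinop, 2012). This number diverges as $\eta\to0$. Moreover, for the worst target, $m$ selected features can lose a factor of order $D/m$ (Boutsidis et al., 2014).

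We show that averaging removes both obstacles, with no assumption on the covariance matrix.

- **Few groups.** With $O(k\log D)$ plain averages, the worst-case bias is at most $21k$ times that of PCA (Theorem 2).
- **Matching PCA.** If $2m\ln m\ge(1+\delta)k^2$, then $m$ averages have reconstruction error at most that of $k$ principal components. The worst-case factor drops to $(1+\delta)k/(2\ln m)$ (Theorem 3).
- **Optimality.** Both leading constants in Theorem 3 are best possible, even with arbitrary real weights and standardized features (Theorem 4).

**Outline:** Section 2 fixes the notation and reviews earlier work, and Section 3 describes the approach. Section 4 gives the bias–variance analysis and the guarantee with few groups. Section 5 states the threshold and the algorithm, and Section 6 concludes. Appendices A, B and C prove Theorems 2, 3 and 4.

## 2 Preliminaries

### 2.1 Notation and Assumptions

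The design $\mathbf X\in\mathbb R^{n\times D}$ is fixed, and $\Sigma=\mathbf X^T\mathbf X/n$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>D$. The target is $y=w^Tx+\text{noise}$, where the noise is independent, centered and of variance $\sigma^2$. Test points have second-moment matrix $\Sigma$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

An *aggregation with $m$ groups* is a partition of the features into at most $m$ sets, with one weight vector $s_j\in\mathbb R^D$ supported on each set. The reduced features are $s_j^Tx$. The aggregation is *plain* if the weights are constant within each group, as in LinCFA.

Only the span $\mathcal S$ of the $s_j$ matters. Its *residual matrix* $R=R(\mathcal S)$ is defined by
$$w^TRw=\min_{s\in\mathcal S}\,(w-s)^T\Sigma(w-s).$$
Thus $\operatorname{tr}R$ is the total variance left unexplained when the original features are regressed on the reduced ones. PCA with $k$ components has
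$$\operatorname{tr}R=\sum_{i>k}\lambda_i,\qquad \|R\|=\lambda_{k+1},$$
and both values are minimal among $k$-dimensional subspaces.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Z_i$ be independent $d_1\times d_2$ matrices with $\|Z_i\|\le\varrho$. Suppose that $\|\sum\mathbb EZ_iZ_i^T\|\le v$ and $\|\sum\mathbb EZ_i^TZ_i\|\le v$. Then
$$\Pr\Big(\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+4\varrho x/3}\Big).\tag{1}$$

### 2.2 Existing methods

**Unsupervised dimensionality reduction.** Guruswami and Sinop (2012), building on Deshpande et al. (2006), prove that for every $r\ge k$ one can efficiently select $r$ features with
$$\operatorname{tr}R\le\frac{r+1}{r+1-k}\sum_{i>k}\lambda_i.\tag{2}$$
They also show that the ratio can be $1+k/r-o(1)$ for every selection. Boutsidis et al. (2014) show that the worst ratio $\|R\|/\lambda_{k+1}$ for selection has order $D/r$ when $r\ge2k$.

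Feature hashing, or CountSketch, forms signed sums over a random partition. It reaches ratio $1+\eta$ with $\mathrm{poly}(k/\eta)$ groups (Clarkson and Woodruff, 2013). Data-dependent components with disjoint supports appear in disjoint PCA (Vichi and Saporta, 2009) and in learned sketches (Indyk et al., 2019). All of these are aggregations in the sense above, so Theorem 4 applies to them.

**Supervised dimensionality reduction.** Besides LinCFA, regression on group averages is studied by Park et al. (2007) and Bühlmann et al. (2013). Their guarantees concern designs with a suitable cluster structure. Here no such structure is assumed, and one partition serves all targets.

**Origin of the tools.** Several ingredients of the proofs are borrowed.

- Lemma 1 without its negative term is a standard sketching inequality (Boutsidis et al., 2014).
- Heavy features are sampled by leverage scores (Drineas et al., 2008).
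- The rounding in Appendix A is Maurey's empirical method, in the form used for gradient quantization by Gandikota et al. (2021).
- Sampling from a spherical cap as an unbiased encoding of a vector appears in Bhowmick et al. (2018).
- Simulating such an encoding with a random codebook is the soft-covering idea of Wyner (1975).

## 3 Proposed Methodology

Write the feature vector as a principal part plus a remainder. Estimating the principal part from group averages causes a *loss*, because some of the remainder leaks into the estimate. However, $m$ averages span more directions than the principal part occupies, and the extra directions explain some of the remainder. This is a *gain*.

We assign features to groups at random, according to the direction of their principal loadings. The assignment is designed so that the expected loss and gain are essentially multiples of one quantity, however the remainder is correlated. Their ratio is at most about $k^2/(2m\ln m)$. The threshold is the point where this ratio equals one.

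## 4 Analysis with Few Groups

### 4.1 Setting

For $K<D$, let the columns of $V\in\mathbb R^{D\times K}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. Its rows are the loadings $v_i\in\mathbb R^K$, with leverages $\ell_i=|v_i|^2$. Thus $\sum_iv_iv_i^T=I$ and $\sum_i\ell_i=K$. The remainder has covariance
$$T=\Sigma-V\operatorname{diag}(\lambda_1,\dots,\lambda_K)V^T,\qquad TV=0,\qquad\|T\|=\lambda_{K+1}=:\lambda .$$

### 4.2 Variance Analysis

**Proposition 1.** *Least squares on reduced features of rank $d\le m$ has*
$$\mathrm{MSE}=\underbrace{\sigma^2d/n}_{\text{variance}}+\underbrace{w^TRw}_{\text{bias}}+\underbrace{\sigma^2}_{\text{noise}}.$$

*Proof.* Let $P$ be the projector onto $\mathbf X\mathcal S$ and let $e$ be the training noise. The excess error is
$$\tfrac1n\,\mathbb E|P(\mathbf Xw+e)-\mathbf Xw|^2=\tfrac1n\sigma^2d+\tfrac1n|(I-P)\mathbf Xw|^2 .$$
The last term equals $w^TRw$. ∎

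**Remark 1.** The variance depends only on the reduced dimension. The bias averaged over targets with $\mathbb E\,ww^T=I$ is $\operatorname{tr}R$. The largest bias over $|w|\le1$ is $\|R\|$.

### 4.3 Bias Analysis

Call $B\in\mathbb R^{D\times K}$ a *decoder* if its columns lie in $\mathcal S$ and $V^TB=I$.

**Lemma 1.** *Let $B$ be a decoder and let $P_0$ be the projector onto $\mathcal S\cap\ker V^T$. Then*
$$\operatorname{tr}R\le\operatorname{tr}T+\underbrace{\|T^{1/2}B\|_F^2}_{\text{loss}}-\underbrace{\operatorname{tr}(TP_0)}_{\text{gain}},\qquad\|R\|\le\lambda\,(1+\|B\|^2).$$

*Proof.* Write $w=Va+w'$ with $V^Tw'=0$, and take $s=Ba+P_0w'\in\mathcal S$. Since $V^T(w-s)=0$,
$$w^TRw\le\big|T^{1/2}\big((I-P_0)w'-Ba\big)\big|^2 .$$
The right side is at most $\lambda(1+\|B\|^2)|w|^2$, which is the second claim. Summing over the columns of $V$ and an orthonormal basis of $\ker V^T$ gives the first. ∎

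### 4.4 Comparison with PCA

**Theorem 2.** *For every $\Sigma$ and $1\le k<D$, there is a plain aggregation with $O(k\ln(2D))$ groups such that*
$$\|R\|\le21k\,\lambda_{k+1},\qquad\operatorname{tr}R\le\sum_{i>k}\lambda_i+20k^2\lambda_{k+1}.$$

*Proof.* Appendix A constructs the groups together with a decoder for $K=k$ satisfying $\|B\|^2\le20k$. Lemma 1 then gives both bounds. ∎

**Remark 2.** Suppose that $\lambda_{k+1}=O(1)$ and $|w|^2=O(1/D)$. This happens, for example, when many noisy sensors measure $k$ common signals and the target depends diffusely on them. The bias in Theorem 2 is then $O(k/D)$. With $m$ selected features, it can remain of order $1/m$.

## 5 Generalization: the Threshold for Matching PCA

Theorem 2 ignores the gain term. With more groups, the gain cancels the loss entirely.

### 5.1 Upper bound

**Theorem 3.** *For every $\delta\in(0,1)$ and $A>2$, there are $\varepsilon=\varepsilon(\delta)>0$ and $k_0$ with the following property. Let $k\ge k_0$, $m\le k^A$ and*
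$$2m\ln m\ge(1+\delta)k^2 .$$
*Then, for every $D$ and every $\Sigma$, some aggregation with $m$ groups and positive weights satisfies*
$$\operatorname{tr}R\le\sum_{i>k}\lambda_i\qquad\text{and}\qquad\|R\|\le(1+\delta)\frac{k}{2\ln m}\,\lambda_{k+1}.\tag{3}$$
*If $\ln D\le k^\varepsilon$, the aggregation can be taken plain. Algorithm 1 returns such an aggregation with probability $\Omega_\delta(k/m)$.*

*Proof.* We apply Lemma 1 with $K$ slightly larger than $k$ and compare the expected loss and gain. The details are in Appendix B. ∎

### 5.2 Lower bound

**Theorem 4.** *For every $\delta\in(0,1)$ and $A>2$, there are $c_\delta>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $k\le m\le k^A$. There is a correlation matrix of size $D=O_\delta(mk/\ln m)$ for which every aggregation with $m$ groups and arbitrary real weights satisfies*
$$\|R\|\ge(1-\delta)\frac{k}{2\ln m}\,\lambda_{k+1}>0 .$$
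*If $2m\ln m\le(1-\delta)k^2$, every such aggregation also satisfies*
$$\operatorname{tr}R\ge\Big(1+c_\delta\frac km\Big)\sum_{i>k}\lambda_i .$$

*Proof.* The matrix comes from a $k$-factor model with random sign loadings. See Appendix C. ∎

### 5.3 Threshold

**Corollary 5.** *Let $m(k)$ be the least $m$ such that every covariance matrix has an aggregation with $m$ groups and $\operatorname{tr}R\le\sum_{i>k}\lambda_i$. Then*
$$m(k)=\Big(\frac14+o(1)\Big)\frac{k^2}{\ln k}.$$
*The same holds for plain aggregations over all $D\le D(k)$, whenever $k^3\le D(k)\le\exp(k^{o(1)})$.*

*For fixed $\delta$ and $2k\le m\le(1-\delta)m(k)$, the best ratio $\operatorname{tr}R/\sum_{i>k}\lambda_i$ that can be guaranteed with $m$ groups is $1+\Theta_\delta(k/m)$.*

*Proof.* The solution of $2m\ln m=k^2$ is $(1+o(1))k^2/(4\ln k)$, so Theorems 3 and 4 give the threshold. Below it, Theorem 4 gives the lower bound. For the upper bound, use (2) with $m-1$ singletons and put all other features in one group. This gives ratio $1+k/(m-k)$. ∎

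**Remark 3.** By Proposition 1, above the threshold the MSE averaged over targets exceeds that of principal component regression by at most $\sigma^2m/n$. The whole price of interpretability is then paid in variance.

**Remark 4.** For plain averages, some restriction on $D$ is necessary. Appendix C gives a covariance matrix for which matching a single principal component requires at least $\frac12\sqrt{\ln D}$ plain averages.

### 5.4 Algorithm

**Algorithm 1.** The input is $\Sigma,k,m,\delta,\varepsilon$. If $D\le m$, return singletons. Otherwise proceed as follows.

1. Set $K=\lceil(1+\delta/4)k\rceil$, $M=\lfloor(1-2\varepsilon)m\rfloor$ and $\zeta=K^{-\varepsilon}$. Compute $V$ and $T$.

2. Call feature $i$ *negligible* if $\ell_i\le\zeta/D$, *heavy* if $\ell_i>\zeta K/M$, and *light* otherwise.

3. Independently, make each heavy feature a singleton with probability $q_i=\min(1,\varepsilon M\ell_i/K)$.

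4. For each light feature, put $u_i=v_i/|v_i|$ and define $\rho_i$ and a class as follows.
   - For weighted averages, let $\rho_i=|v_i|$ and use a single class.
   - For plain averages, round $|v_i|$ up to an integer power $\rho_i$ of $1+\varepsilon$, and let equal values of $\rho_i$ form a class.

   Let $L\ge1$ be the number of classes. Put $a_i=\rho_i\sqrt{M/K}$ and $\nu=\sum_{\text{light}}a_i^2T_{ii}$.

5. Let $\mu$ be the uniform distribution on pairs $\omega=(l,c)$ of a class and a unit vector in $\mathbb R^K$. Choose $t$ so that each set $\{(l,c):l=\mathrm{class}(i),\ c^Tu_i\ge t\}$ has measure $p=1/(\zeta^3M)$. Let $h_i$ be $1/p$ times the indicator of this set.

6. Draw $\omega_j=(l_j,c_j)$ for $j=1,\dots,M$, independently, from the $\mu$-density
$$g=g_0+\frac1{(1+\varepsilon)^3}\sum_{\text{light}}\frac{a_i^2}M\,h_i+\zeta\sum_{\text{light}}\frac{a_i^2T_{ii}}\nu\,h_i .$$
The constant $g_0$ makes the integral equal to one. The last sum is omitted if $\nu=0$.

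7. For each light feature, set
$$f_{ij}=\frac{|v_i|}{\rho_i}\cdot\frac{h_i(\omega_j)}{(1+\varepsilon)M\,g(\omega_j)} .$$
If $\sum_jf_{ij}\le1$, assign feature $i$ to at most one group, choosing group $j$ with probability $f_{ij}$, and give it weight $a_i$. Do this independently over $i$.

8. Put all remaining features in one last group, with equal weights.

In the plain version each of the first $M$ groups lies in a single class, so its weights are equal. Given an eigendecomposition of $\Sigma$, one run takes polynomially many real-arithmetic operations and random draws. The inequalities (3) can be checked directly, so $O_\delta(m/k)$ runs suffice in expectation.

## 6 Conclusion and Future Work

Disjoint averages can always match $k$ principal components, and the number needed is asymptotically $k^2/(4\ln k)$. Below this threshold, their worst-case reconstruction loss has the same order as that of selection. Above it, the loss disappears. For the worst-case bias, averaging also removes the dependence on $D$ that selection cannot avoid.

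The results have three limits:

- The sharp constants are asymptotic, and the proof gives a large $k_0$. Theorem 2 holds for every $k$.
- The partition does not use the target, so the results do not analyze the merging rule of LinCFA itself.
- Features in one group need not be strongly correlated. This cannot be required in general, since the features in Theorem 4 can all be weakly correlated with each other.

Natural next questions are the leading constant of the loss below the threshold, and the cost of requiring groups to be spatially connected.

## Appendix A. Few groups: proof of Theorem 2

Take $K=k$ and $\Lambda=C_0\ln(4k)$, where $C_0$ is a large absolute constant. We build a random matrix $B_0$ with independent rows $b_i$.

- If $\ell_i\le1/(10D)$, set $b_i=0$.
- Otherwise, if $\ell_i>1/(\Lambda k)$, call $i$ heavy. With probability $q_i=\min(1,\Lambda\ell_i)\ge1/k$, make $i$ a singleton and set $b_i=v_i/q_i$. With the remaining probability set $b_i=0$.
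- Call every other $i$ light, and round $\|v_i\|_1$ up to a power of two $\rho_i$. Set $b_i=\rho_i\operatorname{sign}(v_{ij})e_j$ with probability $|v_{ij}|/\rho_i$ for each $j\le k$. With the remaining probability set $b_i=0$.

Light features with the same nonzero row form a group, and all features with zero rows form one more group. The columns of $B_0$ then lie in the span of the group indicators. There are $O(k\ln(2D))$ light groups. With probability at least $0.9$, there are at most $10\Lambda k$ heavy singletons.

For light and heavy features, $\mathbb Eb_i=v_i$. Hence $\|\mathbb EV^TB_0-I\|\le1/10$. For light features,
$$\rho_i^2\le4k\ell_i\le\frac4\Lambda,\qquad\sum_{\text{light}}\rho_i|v_{ij}|\le\Big(\sum_{\text{light}}\rho_i^2\Big)^{1/2}\le2k .$$
So the light summands $v_ib_i^T$ satisfy the hypotheses of (1) with $\varrho=2/\Lambda$ and $v=4/\Lambda$. The heavy summands with $q_i<1$ satisfy them with $\varrho=v=1/\Lambda$, and those with $q_i=1$ are deterministic. For large $C_0$, with probability at least $0.99$ each of the two sums is within $1/5$ of its mean. In that case $\|V^TB_0-I\|\le1/2$.

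The light part of $B_0$ has disjointly supported columns. The squared norm of each column is a sum of independent terms bounded by $4/\Lambda$, with total mean at most $2k$. By (1) and a union bound, all these squared norms are at most $3k$ with probability at least $0.99$.

The heavy part has Gram matrix
$$\sum_{\text{kept}}\frac{v_iv_i^T}{q_i^2}\preceq k\sum_{\text{kept}}\frac{v_iv_i^T}{q_i}\preceq\frac65kI .$$
Thus $\|B_0\|^2\le5k$, and $B=B_0(V^TB_0)^{-1}$ is a decoder with $\|B\|^2\le20k$. ∎

## Appendix B. Upper bound: proof of Theorem 3

Assume $D>m$, and fix $\varepsilon\le1/20$ small in terms of $\delta$. We use the following conventions.

- Constants in $O(\varepsilon)$ are absolute.
- Other asymptotics are for $K\to\infty$. They may depend on $\varepsilon,\delta,A$, but not on $D$ or $\Sigma$.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $K^{-\omega(1)}$.
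- Sums over $i$ run over light features unless stated otherwise.

We have $\Omega(K^2/\ln K)\le M\le K^A$. Split $V=V_{\rm light}+V_{\rm heavy}+V_{\rm negl}$ by rows, and note that $\|V_{\rm negl}\|_F^2\le\zeta$.

### B.1 The fractional assignment

We have $a_i^2\le2\zeta$ and $\sum_ia_i^2\le(1+\varepsilon)^2M$. Hence $g_0\ge\zeta$ for large $K$, and $\zeta\le g\le1/p\le M$. The three components of $g$ give, respectively,
$$f_{ij}\le\zeta^2,\qquad\sum_ia_i^2f_{ij}\le(1+\varepsilon)^2,\qquad\sum_ia_i^2T_{ii}f_{ij}\le\frac\nu{M\zeta}.\tag{4}$$
Also,
$$(1+\varepsilon)^{-2}\le\mathbb E\sum_jf_{ij}\le(1+\varepsilon)^{-1}.\tag{5}$$

Let $\bar S=(a_if_{ij})\in\mathbb R^{D\times M}$, with zero rows for features that are not light. Its columns $\bar s_j$ are i.i.d., and $|\bar s_j|^2\le2\zeta^2$ by (4). By Cauchy–Schwarz, $(\bar s_j^Ty)^2\le(1+\varepsilon)^2\sum_if_{ij}y_i^2$. Together with (5), this gives
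$$\mathbb E\bar S\bar S^T\preceq2I.\tag{6}$$

Let $f^*_{ij}=f_{ij}\mathbf 1\{\sum_{j'}f_{ij'}\le1\}$ and $S^*=(a_if^*_{ij})$. By (1), (4) and (5), each row sum exceeds one with probability $K^{-\omega(1)}$. Since $\sum_ia_i^2\le2M$,
$$\mathbb E\|S^*-\bar S\|_F^2=K^{-\omega(1)}.\tag{7}$$

Finally, let $S_{ij}=a_i\mathbf 1\{i\text{ is assigned to group }j\}$. Given the codebook $(\omega_j)$, the rows of $S$ are independent and $S$ has mean $S^*$.

### B.2 An unbiased decoder

By symmetry, $\int h_i\,c\,d\mu=\alpha u_i$ for some $\alpha\ge t$ that does not depend on $i$. The spherical cap $\{c^Tu_i\ge t\}$ has measure $pL$.

In both versions of the algorithm $L\le K^{2\varepsilon}$. This is the only place where $\ln D\le k^\varepsilon$ is used. Hence
$$(1-O(\varepsilon))\ln m\le\ln\frac1{pL}\le\ln m .$$
A coordinate of a uniform unit vector has density proportional to $(1-x^2)^{(K-3)/2}$. Therefore $Kt^2=(2+o(1))\ln(1/(pL))$, and the mean of $(c^Tu_i)^2$ on the cap is $O(\ln K/K)$.

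Let $\beta\in\mathbb R^{M\times K}$ have rows $\beta_j=b\,c_j$, where $b=(1+\varepsilon)\sqrt{K/M}/\alpha$. The definition of $f_{ij}$ gives
$$\mathbb E\,\bar S\beta=V_{\rm light},\qquad b^2\le(1+O(\varepsilon))\frac{K^2}{2m\ln m}\le1-\frac\delta6.\tag{8}$$

On the cap of feature $i$, the second moment of $c$ is at most $I/K+O(\ln K/K)u_iu_i^T$. Moreover, $\sum_i(a_i^2/M)u_iu_i^T\preceq2I/K$, and the last component of $g$ has mass at most $\zeta$. Hence $\mathbb Ec_jc_j^T\preceq(1+o(1))I/K$. By (1), w.o.p.,
$$\|\beta\|^2\le(1+o(1))\frac{b^2M}K\le(1+O(\varepsilon))\frac K{2\ln m}.\tag{9}$$

### B.3 Correcting the decoder

Features with similar loadings make correlated rounding errors, so unbiasedness alone is not enough. We isolate the $O(K)$ directions of the remainder on which these errors concentrate, and then cancel them.

Let $\Gamma=\mathbb E\,T^{1/2}\bar S\bar S^TT^{1/2}$ have eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, padded with zeros. By (6), $\gamma_1\le2\lambda$.

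**Lemma 2.** *There is an integer $r$ with $K\le r=O(K)$ and*
$$r\gamma_{r+1}\le\varepsilon^2\Big(K\lambda+\sum_{l>r}\gamma_l\Big).$$

*Proof.* Let $F(r)$ be the expression in parentheses and let $C=\lceil(2/\varepsilon^2)^{1/\varepsilon^2}\rceil$. Suppose the inequality fails for all $K\le r<CK$. Then $F(K)<2K\lambda/\varepsilon^2$ and $F(r+1)<(1-\varepsilon^2/r)F(r)$ throughout this range. Thus $F(CK)<C^{-\varepsilon^2}F(K)<K\lambda$, which contradicts $F\ge K\lambda$. ∎

Fix this $r$, and let $\Pi$ be the projector onto the top $r$ eigenvectors of $\Gamma$, with $\Pi=I$ if $r\ge D$. Put
$$Q=(I-\Pi)T^{1/2},\qquad\gamma=\sum_{l>r}\gamma_l=\mathbb E\|Q\bar S\|_F^2,\qquad\Theta=\gamma+\nu+K\lambda .$$

The matrix $\Phi=Q\bar S\bar S^TQ^T$ satisfies $\|\mathbb E\Phi\|=\gamma_{r+1}$ and
$$\mathbb E\|\Phi-\mathbb E\Phi\|_F^2\le\sum_j\mathbb E|Q\bar s_j|^4\le2\zeta^2\lambda\gamma .$$
So $\xi=\sqrt K\,\|\Phi-\mathbb E\Phi\|_F$ has mean at most $\zeta\Theta$. For every matrix $Y$ of rank at most $K$, the inequalities of von Neumann and Weyl give
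$$\|Q\bar SY\|_F^2\le\sum_{l\le K}\lambda_l(\Phi)\,\sigma_l(Y)^2\le\gamma_{r+1}\|Y\|_F^2+\xi\|Y\|^2.\tag{10}$$

Let $H$ be an orthonormal basis of the range of $T^{1/2}\Pi$. Then $U=[V,H]$ has at most $2r$ orthonormal columns. The matrix $W=\bar S^TU$ has i.i.d. rows $w_j$ with $|w_j|^2\le2\zeta^2$. Define
$$\widehat\Omega=W^TW+\zeta I,\qquad\Omega=\mathbb E\widehat\Omega,\qquad E=W^T\beta-U^TV_{\rm light},\qquad G=\Omega^{-1/2}E .$$

**Lemma 3.** *We have $\mathbb E\|G\|_F^2\le2r$. Moreover, w.o.p., $\widehat\Omega\succeq\Omega/2$ and $\|G\|\le\ln^2K$.*

*Proof.* Let $z_j=\Omega^{-1/2}w_j$. Then $|z_j|^2\le2\zeta$ and $\sum_j\mathbb Ez_jz_j^T\preceq I$. Applying (1) to $z_jz_j^T$ gives $\widehat\Omega\succeq\Omega/2$ w.o.p.

By (8), $G$ is the centered sum of the independent matrices $z_j\beta_j^T$. Hence $\mathbb E\|G\|_F^2\le b^2\sum_j\mathbb E|z_j|^2\le2r$.

For the operator norm, the first variance parameter in (1) is at most $1$. For the second, fix a unit vector $y$. Since $g\le M$, concentration on the sphere gives $(c_j^Ty)^2\le\ln^2K/K$ w.o.p. Thus
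$$\sum_j\mathbb E\,|z_j|^2(\beta_j^Ty)^2\le\frac{2r\ln^2K}K+o(1)=O(\ln^2K).$$
Now apply (1) with $x=\ln^2K$. ∎

Define the corrected coefficients and their error by
$$\Delta=W\widehat\Omega^{-1}E,\qquad\beta'=\beta-\Delta,\qquad Z=\bar S\beta'-V_{\rm light}.$$
Then $U^TZ=E-W^T\Delta=\zeta\widehat\Omega^{-1}E$. On the event of Lemma 3, we have $E^T\widehat\Omega^{-1}E\preceq2G^TG$. Therefore
$$\Delta^T\Delta\preceq2G^TG,\qquad(U^TZ)^T(U^TZ)\preceq2\zeta\,G^TG,\qquad|\beta'_j|\le b+2\sqrt\zeta\,\ln^2K.\tag{11}$$

Let $\mathcal E_0$ be the event that the bounds of Lemma 3 and (9) hold and $\|S^*-\bar S\|_F\le1/M$. It depends only on the codebook, and it holds w.o.p. by (7). On $\mathcal E_0$, for large $K$,
$$|\beta'_j|\le1,\qquad\|\beta'\|^2\le(1+O(\varepsilon))\frac K{2\ln m}\le\frac{2M}K .$$

### B.4 The decoder after rounding

Let $B_h$ have rows $v_i/q_i$ at the heavy singletons and zero rows elsewhere. The columns of $B_0=S\beta'+B_h$ lie in $\mathcal S$, and
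$$B_0-V=(S-S^*)\beta'+(B_h-V_{\rm heavy})+\big[Z+(S^*-\bar S)\beta'-V_{\rm negl}\big].\tag{12}$$
Condition on a codebook in $\mathcal E_0$. We show that $V^T$ times each of the three terms has norm $o(1)$ w.o.p.

1. The first term gives the centered sum of the matrices $a_iv_i\beta'^{\,T}_{J(i)}$, where $J(i)$ is the group of feature $i$ and the matrix is zero if $i$ is unassigned. These have norm at most $2\zeta$. By (4), their variance parameters are at most $2\zeta$ and $2(\zeta K/M)\|\beta'\|^2\le4\zeta$. So (1) applies.
2. For the second term, the summands with $q_i<1$ satisfy the hypotheses of (1) with $\varrho=v=K/(\varepsilon M)$. The others vanish.
3. For the third term, use (11) and the definition of $\mathcal E_0$.

The scalar case of (1) also gives, w.o.p., at most $1.5\varepsilon M$ heavy singletons and
$$\|S\|^2=\max_j\sum_iS_{ij}^2\le(1+\varepsilon)^3 .$$

Let $\mathcal E\subseteq\mathcal E_0$ be the event that all these bounds hold. On $\mathcal E$ there are at most $m$ groups, and $B=B_0(V^TB_0)^{-1}$ is a decoder with $\|(V^TB_0)^{-1}\|=1+o(1)$. Since $q_i\ge\varepsilon\zeta$, item 2 gives $\|B_h\|^2\le2/(\varepsilon\zeta)=o(K/\ln m)$. Consequently
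$$1+\|B\|^2\le(1+O(\varepsilon))\frac K{2\ln m}\le(1+\delta)\frac k{2\ln m}.$$
By Lemma 1, the second inequality in (3) holds on $\mathcal E$.

### B.5 The loss

Put $\nu_h=\sum_{\text{heavy}}q_iT_{ii}$.

**Lemma 4.** $\ \mathbb E\,\mathbf 1_{\mathcal E}\|T^{1/2}B\|_F^2\le b^2(\gamma+\nu)+O(\varepsilon)\Theta+o(\nu_h)$.

*Proof.* Since $TV=0$, it suffices to bound $\mathbb E\,\mathbf 1_{\mathcal E_0}\|T^{1/2}(B_0-V)\|_F^2$. Given the codebook, the first two terms of (12) have independent centered rows and the third is constant. Their contributions therefore add.

By (11), the first term contributes at most
$$\sum_{i,j}T_{ii}a_i^2f^*_{ij}|\beta'_j|^2\le(b^2+o(1))\nu .$$
The second contributes at most
$$\sum_{\text{heavy},\ q_i<1}\frac{T_{ii}\ell_i}{q_i}\le\frac{K}{\varepsilon^2M\zeta}\,\nu_h=o(\nu_h).$$

In the third term, the part $(S^*-\bar S)\beta'-V_{\rm negl}$ has Frobenius norm $o(1)$. For the rest,
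$$\|T^{1/2}Z\|_F\le\|\Pi T^{1/2}Z\|_F+\|Q(\bar S\beta-V_{\rm light})\|_F+\|Q\bar S\Delta\|_F .$$
We bound the mean squares of these three terms on $\mathcal E_0$.

- The first square is at most $\lambda\|H^TZ\|_F^2$. By (11) and Lemma 3, its mean is at most $4\zeta r\lambda=o(K\lambda)$.
- The second matrix is the centered sum of the independent matrices $Q\bar s_j\beta_j^T$. Its mean square is at most $b^2\gamma$.
- By (10), (11) and Lemmas 2 and 3, the third has mean square at most $4r\gamma_{r+1}+2\zeta\Theta\ln^4K\le5\varepsilon^2\Theta$.

By Minkowski's inequality, the third term of (12) contributes at most $b^2\gamma+O(\varepsilon)\Theta$. ∎

### B.6 The gain

**Lemma 5.** $\ \mathbb E\,\mathbf 1_{\mathcal E}\operatorname{tr}(TP_0)\ge\gamma+\nu+(\nu_h-K\lambda)_+-O(\varepsilon)\Theta$.

*Proof.* The span of the heavy singletons and the range of $S$ are orthogonal. Intersect each of them with $\ker V^T$. The traces of $T$ on the two resulting subspaces add up to at most $\operatorname{tr}(TP_0)$.

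*Heavy part.* The intersection removes at most $K$ dimensions. So this part contributes at least $(\sum_{\text{kept}}T_{ii}-K\lambda)_+$, whose mean is at least $(\nu_h-K\lambda)_+$.

*Light part.* Let $P$ be the projector in $\mathbb R^M$ onto the row space of $V^TS$, which has rank at most $K$. The columns of $S(I-P)$ lie in $\ker V^T$, and $T\succeq Q^TQ$. So on $\mathcal E$ this part contributes at least
$$(1+\varepsilon)^{-3}\big(\|QS\|_F^2-\|QSP\|_F^2\big).\tag{13}$$

There are at most $M/\zeta$ heavy features, and $\|S\|_F^2\le2M$. Hence both lower bounds are always at most $K^{O(1)}\lambda$. Removing the indicator $\mathbf 1_{\mathcal E}$ therefore changes their means by only $o(\lambda)$.

Let $\widetilde S=S-S^*$ have rows $y_i$. Given the codebook, these are independent and centered, with
$$|y_i|^2\le2a_i^2,\qquad\mathbb Ey_iy_i^T\preceq a_i^2\operatorname{diag}(f^*_{i\cdot}),\qquad\mathbb E|y_i|^2=a_i^2\sum_jf^*_{ij}(1-f^*_{ij}).$$
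Also $\sum_ia_i^2|Qe_i|^2\ge\nu-2\zeta\operatorname{tr}(\Pi T)\ge\nu-2\zeta r\lambda$. With (4), (5) and (7), this gives
$$\mathbb E\|QS\|_F^2=\mathbb E\|QS^*\|_F^2+\sum_i|Qe_i|^2\,\mathbb E|y_i|^2\ge\gamma+\nu-O(\varepsilon)\Theta .$$

It remains to show that $\mathbb E\|QSP\|_F^2=O(\varepsilon)\Theta$. Write $S=\bar S+(S^*-\bar S)+\widetilde S$. By (10) and Lemma 2,
$$\mathbb E\|Q\bar SP\|_F^2\le(\varepsilon^2+\zeta)\Theta .$$
The middle term is negligible by (7).

For the last term, $\|Q\widetilde SP\|_F^2\le\sqrt K\,\|\widetilde S^TT\widetilde S\|_F$. Expand
$$\|\widetilde S^TT\widetilde S\|_F^2=\sum_{i,i',l,l'}T_{ii'}T_{ll'}(y_i^Ty_l)(y_{i'}^Ty_{l'}).$$
Given the codebook, a term has nonzero mean only if its indices are matched in pairs. The pairing $i=i'\ne l=l'$ gives the first sum below, and all other cases are covered by the second:
$$\mathbb E\|\widetilde S^TT\widetilde S\|_F^2\le\sum_j\Big(\sum_ia_i^2T_{ii}f^*_{ij}\Big)^2+8\sum_{i,i'}T_{ii'}^2a_i^2a_{i'}^2\le\frac{\nu^2}{M\zeta}+16\zeta\lambda\nu .$$
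The last step uses (4), $\sum_jf^*_{ij}\le1$ and $(T^2)_{ii}\le\lambda T_{ii}$. Since $K/(M\zeta)\to0$, we obtain $\mathbb E\|Q\widetilde SP\|_F^2=o(\Theta)$. Substituting in (13) proves the lemma. ∎

### B.7 Comparison

We have $\nu_h\le(\nu_h-K\lambda)_++K\lambda$. Combining Lemmas 4 and 5 with (8), for $\varepsilon$ small in terms of $\delta$,
$$\mathbb E\,\mathbf 1_{\mathcal E}(\text{loss}-\text{gain})\le-\frac\delta6(\gamma+\nu)+O(\varepsilon)\Theta\le\frac\delta{12}K\lambda .$$

If $\lambda=0$, Lemma 1 gives $R=0$ on $\mathcal E$, and we are done. Otherwise let
$$X=\mathbf 1_{\mathcal E}\big(\text{loss}-\text{gain}-(K-k)\lambda\big).$$
Since $K-k\ge\delta K/6$, we have $\mathbb EX\le-\delta K\lambda/12$. The gain is at most $m\lambda$, so $X\ge-2m\lambda$. Hence
$$\Pr(X<0)\ge\frac{\delta K}{24m}.$$
When $X<0$, the event $\mathcal E$ holds and Lemma 1 gives
$$\operatorname{tr}R<\operatorname{tr}T+(K-k)\lambda\le\sum_{i>k}\lambda_i .$$
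Both inequalities in (3) then hold. ∎

## Appendix C. Lower bound: proof of Theorem 4

**Lemma 6.** *Let $\Sigma=I+FF^T$ with $F\in\mathbb R^{D\times k}$. Let $\mathcal S$ have dimension $d<D$ and projector $P$, and put*
$$\Psi=(I+F^TF)^{-1/2}(I+F^TPF)(I+F^TF)^{-1/2}.$$
*Then*
$$\operatorname{tr}R\ge D-d-k+\frac{k^2}{\operatorname{tr}\Psi},\qquad\|R\|\ge\frac k{\operatorname{tr}\Psi}.$$

*Proof.* Let $N$ be an orthonormal basis of $\mathcal S^\perp$. By duality, $R=N(N^T\Sigma^{-1}N)^{-1}N^T$.

With $Y=F(I+F^TF)^{-1/2}$, we have $\Sigma^{-1}=I-YY^T$ and $\Psi=I_k-Y^TNN^TY$. So $N^T\Sigma^{-1}N$ and $\Psi$ have the same eigenvalues apart from ones, and all eigenvalues lie in $(0,1]$. It follows that
$$\operatorname{tr}R=D-d-k+\operatorname{tr}\Psi^{-1},\qquad\|R\|=\|\Psi^{-1}\| .$$
Finally, $k\|\Psi^{-1}\|\ge\operatorname{tr}\Psi^{-1}\ge k^2/\operatorname{tr}\Psi$. ∎

Fix $\varepsilon$ small in terms of $\delta$. Let $F$ have independent uniform $\pm1$ entries, with
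$$D=\Big\lceil\frac{mk\ln(1/\varepsilon)}{\varepsilon\ln m}\Big\rceil .$$
For large $k$ we have $D>m$. The matrix $\Sigma=I+FF^T$ has constant diagonal, so it is a multiple of a correlation matrix. It satisfies $\lambda_{k+1}=1$ and $\sum_{i>k}\lambda_i=D-k$. By (1), $F^TF\succeq(1-\varepsilon)DI$ with probability $1-o(1)$.

For a group $\mathcal G$, let $F_{\mathcal G}$ be the corresponding rows of $F$. Every aggregation satisfies
$$\|PF\|_F^2\le\sum_{\mathcal G}\|F_{\mathcal G}\|^2 .$$
For each $\mathcal G$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^{\mathcal G}$ with at most $(3/\varepsilon)^{|\mathcal G|}$ points. Then $\|F_{\mathcal G}\|\le(1-\varepsilon)^{-1}\max_s|F_{\mathcal G}^Ts|$, where the maximum is over the net. There are at most $(3m/\varepsilon)^D$ ways to choose a partition and one net point $s_{\mathcal G}$ for each group.

For a fixed choice, $\sum_{\mathcal G}|F_{\mathcal G}^Ts_{\mathcal G}|^2$ is a sum of at most $mk$ independent squares of $1$-subgaussian variables. Each such variable $z$ satisfies $\mathbb E\,e^{(1-\varepsilon)z^2/2}\le\varepsilon^{-1/2}$. Markov's inequality and a union bound show that, with probability at least $1-2^{-D}$, all aggregations satisfy
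$$\|PF\|_F^2\le\frac{mk\ln(1/\varepsilon)+2D\ln(6m/\varepsilon)}{(1-\varepsilon)^3}\le(1+O(\varepsilon))\,2D\ln m .$$

Fix a matrix $F$ with both properties. For every aggregation,
$$\operatorname{tr}\Psi\le\frac{k+\|PF\|_F^2}{(1-\varepsilon)D}\le(1+O(\varepsilon))\,2\ln m .$$
Lemma 6 now gives the bound on $\|R\|$. If $2m\ln m\le(1-\delta)k^2$, it also gives
$$\operatorname{tr}R-(D-k)\ge(1-O(\varepsilon))\frac{k^2}{2\ln m}-m\ge\frac{\delta k^2}{4\ln m}\ge c_\delta\frac km\,D .$$
This proves Theorem 4. ∎

**Proof of Remark 4.** Take $k=1$ and $F_i=\theta/\sqrt i$. Every group satisfies $\sum_{i\in\mathcal G}i^{-1/2}\le2\sqrt{|\mathcal G|}$. So a plain aggregation with $m$ groups has $|PF|^2\le4m\theta^2$, while $|F|^2\ge\theta^2\ln D$. By Lemma 6, as $\theta\to\infty$,
$$\operatorname{tr}R-(D-1)\ge\frac{\ln D}{4m}-m-o(1).$$
For large $\theta$, the right side is positive whenever $m<\frac12\sqrt{\ln D}$. ∎
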